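# Dictionary Learning without Meta-Learning in Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenfunctions of the neural tangent kernel (NTK) of an implicit neural representation (INR) can be read as the atoms of a dictionary, and meta-learning has been observed to adapt these atoms to the data. We ask what happens when an INR is simply fitted to one random signal after another. Each signal overwrites the previous one, and in the lazy regime each fit barely changes the NTK. We show that these changes nevertheless add up to a deterministic drift, which we compute for every smooth architecture. The drift is a geometric phase, driven by the commutator of the NTK with the covariance of the signals. For wide SIRENs of any depth, with a Nyquist-rate mapping and a small last hidden layer, we prove that the atoms converge exactly to the principal components of the signals, in the correct order. For three-layer SIRENs with weights of order one, we derive a closed equation for the NTK at high resolution. With a complete Fourier mapping, this equation keeps the eigenvalues fixed and raises the whole energy concentration curve monotonically.

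## 1. Introduction

Implicit neural representations encode a signal in the weights of a network that maps coordinates to values [19, 20]. Yüce, Ortiz-Jiménez, Besbinar and Frossard [24] proposed to describe their inductive bias by a dictionary whose atoms are the eigenfunctions of the empirical NTK [8]. They found that a signal is easy to learn when its energy lies on the leading atoms. They also found that after meta-learning on faces [21] the leading atoms look like faces, whereas pretraining on a single face makes the dictionary worse for the others.

Their comparison changes two things at once, namely the number of images and the algorithm. It leaves open the simplest way to use many images, which is to fit the first, then the second, and so on, with no outer loop and no averaging of weights. One would expect little from this. An overparameterized INR that has fitted a new image keeps no trace of the old one on the pixel grid, and lazy training is supposed to leave the NTK alone. We study two questions:

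1. *Does the dictionary remember signals that the network has forgotten?*
2. *If it does, which dictionary is learned?*

We first show that the weights drift in proportion to the area enclosed by the training paths. These paths enclose area because of the spectral bias: leading atoms are fitted before the others, so the way from one image to another differs from the way back. We then follow the drift to its limit, and finally relate its direction to the harmonics created by the activation.

Our contributions are the following:

- We compute the drift for any smooth INR and show that it stops when the atoms are principal components of the signals.
- We prove that the atoms of suitably initialized deep SIRENs converge to the ordered principal components. For face images, these are the eigenfaces.
- We show that the energy concentration of [24] is nondecreasing at every threshold, for a fully nonlinear SIREN at high resolution.
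- We identify two failure modes, which show what plain training cannot do.

All results concern gradient flow in the lazy limit, with an NTK of full rank. We report no experiments.

## 2. Training an INR on a Stream of Signals

We identify a signal with its values on $n$ distinct pixels, so that an INR is a smooth map $f:\mathbb R^N\to\mathbb R^n$. Its Jacobian is $J$ and its NTK is $\Theta=JJ^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\phi_i$. Our main example is the SIREN [19] without output bias,
$$
z^{(0)}=\sin(\Omega r+\varphi),\qquad z^{(\ell)}=\sin\big(W^{(\ell)}z^{(\ell-1)}+b^{(\ell)}\big),\qquad f_\theta(r)=a^\top z^{(L-1)},
\tag{1}
$$
where $1\le\ell\le L-1$ and $L\ge2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\circ$ for the entrywise product, and $[A,B]=AB-BA$.

**Sequential training.** Let $\xi_1,\xi_2,\ldots\in\mathbb R^n$ be bounded i.i.d. signals with mean $\mu$ and covariance $C\neq0$. Fix weights $\theta_0$ with $\Theta(\theta_0)\succ0$ and a training time $\tau\in(0,\infty]$. We obtain $\theta_k$ from $\theta_{k-1}$ by running gradient flow for time $\tau$ on
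$$
\tfrac12\|f(\theta)-f(\theta_0)-\varepsilon\xi_k\|^2 .
$$
The case $\tau=\infty$ fits every signal exactly. We let $\varepsilon\to0$. Up to a change of time, this is the lazy limit of [3], in which the signals are fixed and the centered output is multiplied by $1/\varepsilon$.

**Energy concentration.** With $C_{ij}=\phi_i^\top C\phi_j$, let
$$
\mathcal E(\lambda)=\frac1{\operatorname{tr}C}\sum_{\lambda_i\ge\lambda}C_{ii}.
$$
For centered signals of unit norm this is the metric of [24], except that we do not divide the threshold by $\lambda_1$.

## 3. Drift of the NTK Dictionary

The weights that represent the initial signal form the manifold $\mathcal M=\{\theta:f(\theta)=f(\theta_0),\ \Theta(\theta)\succ0\}$. The projection onto its tangent space is $\Pi=I-J^\top\Theta^{-1}J$. For an $n\times n$ matrix $A$, define the tangent vector
$$
V_\theta(A)=\Pi\sum_{x,y=1}^nA_{xy}\,\nabla^2f_x\,\nabla f_y .
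$$
Let $\psi(\lambda)=\int_0^\tau e^{-s\lambda}ds$, a strictly decreasing function, and let $M=M(\Theta)$ be the solution of
$$
\Theta M+M\Theta=[\psi(\Theta),C].
\tag{2}
$$
This matrix is antisymmetric. In the basis of atoms it is
$$
M_{ji}=\alpha_{ij}C_{ij},\qquad \alpha_{ij}=\frac{\psi(\lambda_j)-\psi(\lambda_i)}{\lambda_i+\lambda_j},
$$
and $\alpha_{ij}>0$ whenever $\lambda_i>\lambda_j$.

**Theorem 1.** *Suppose that the solution of*
$$
\dot\vartheta=V_\vartheta\big(M(\Theta(\vartheta))\big),\qquad\vartheta(0)=\theta_0,
\tag{3}
$$
*exists in $\mathcal M$ on $[0,t_*]$. Then $\max_{k\le t_*/\varepsilon^2}\|\theta_k-\vartheta(\varepsilon^2k)\|=O(\varepsilon)$ in probability.*

*Proof.* See Appendix A.1.

The matrix $M$ is the mean signed area swept out per fit. Since it is antisymmetric, $V_\theta(M)$ is a projected combination of the Lie brackets of the vector fields $\nabla f_x$. The weights thus move like a swimmer who advances by repeating a closed stroke [16]. The resting points of this motion have a simple description.

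**Theorem 2.** *For every architecture, the drift (3) vanishes if $[\Theta,C]=0$, that is, if the atoms can be chosen to be principal components. Conversely, suppose that the layers $z^{(L-2)}$ and $z^{(L-1)}$ of (1) have at least $n$ units. Then for almost every $\theta$ we have $\Theta\succ0$, and the only covariances with zero drift at $\theta$ are those that commute with $\Theta$.*

*Proof.* See Appendix A.2.

To follow the drift, write $f=H(w)a$, where $w$ collects the hidden weights and $H\in\mathbb R^{n\times m}$ holds the last hidden features. From now on we start from $a=0$. There $\nabla f_y$ has only an $a$-component, equal to $H^\top e_y$. The vector $\nabla^2f_x\nabla f_y$ has only a $w$-component, equal to $DH^*[e_xe_y^\top H]$. Hence (3) keeps $a=0$ and becomes
$$
\dot w=DH^*[MH],\qquad \dot H=\mathcal B_w[MH],\qquad\Theta=HH^\top,
\tag{4}
$$
where $\mathcal B_w=DH\,DH^*$ is the tangent kernel of the features.

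**Example.** *Let $H=\Gamma W$, where $\Gamma$ is a fixed mapping with $\Gamma\Gamma^\top=I$, such as the complete Fourier basis of the grid. Then*
$$
\dot\Theta=[M(\Theta),\Theta].
\tag{5}
$$
*The eigenvalues are constant, and for every $\lambda$*
$$
\frac d{dt}\mathcal E_t(\lambda)=\frac2{\operatorname{tr}C}\sum_{\lambda_i\ge\lambda>\lambda_j}\alpha_{ij}C_{ij}^2\ \ge0 .
\tag{6}
$$
*With $c_0=|\psi'(\lambda_1)|/(2\lambda_1)$, we have $\int_0^\infty\|[\Theta_t,C]\|_F^2\,dt\le\lambda_1\operatorname{tr}C/c_0$. If $C$ has rank one and unit trace, then for all $\Delta>0$*
$$
1-\mathcal E_t(\lambda)\le\exp\big(-2c_0\Delta\,\mathcal E_0(\lambda+\Delta)\,t\big).
\tag{7}
$$

*Proof.* See Appendix A.3.

By (6), $\operatorname{tr}(C\chi(\Theta_t))$ is monotone for every monotone function $\chi$. In particular, the mean squared kernel norm $\operatorname{tr}(C\Theta_t^{-1})$ of a centered signal never increases. Neither does its expected squared error $\operatorname{tr}(Ce^{-2s\Theta_t})$ after any time $s$ of linearized training. The network forgets every signal and still becomes better at learning the next.

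## 4. Principal Components as Dictionary Atoms

### 4.1. Deep networks

Let the pixels lie on the grid $f_s^{-1}\mathbb Z^D$. Consider a SIREN (1) of any depth, with $m\ge n$ units in $z^{(L-1)}$ and $F$ units in each earlier layer. All parameters are trained. They are initialized independently as follows:

- The entries of $\Omega$ are uniform on the Nyquist band $[-\pi f_s,\pi f_s]$, and the phases are uniform on $[0,2\pi]$.
- The hidden weights and biases are $\mathcal N(0,\sigma^2/F)$, and those of layer $L-1$ are then multiplied by $\delta>0$.
- The head $a$ is zero.

**Theorem 3.** *Fix $C$, $\tau$ and $p>0$. If $F$ is large enough, and $\delta$ is small enough given $F$, then the following holds with probability at least $1-p$. The solution of (3) exists for all $t\ge0$ and converges. The limiting NTK has distinct positive eigenvalues, and for every $i$ its $i$-th atom is an eigenvector of $C$ for the $i$-th largest eigenvalue.*

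*Proof.* See Appendix A.4.

The alignment is exact although $F$ is finite and $\delta$ is positive. The reason is that every correction to (5) is itself proportional to $M$, so it disappears as the atoms align. The limit is also optimal: for every $k$, no $k$-dimensional subspace captures more variance than the span of its first $k$ atoms. The proof rests on a criterion, Lemma 1, that applies to any smooth architecture with a linear head.

### 4.2. Weights of order one

Theorem 3 keeps the last sinusoid close to its linear range. For three layers, this restriction can be traded for a large number of pixels.

Let $f=m^{-1/2}\sin(\Gamma W)a$, where $\Gamma$ is a fixed mapping with Gram matrix $G=\Gamma\Gamma^\top$. The columns of $W$ are initialized as i.i.d. centered Gaussian vectors. We denote by $\Sigma$ the covariance of a column of $\Gamma W$, and assume that it has constant diagonal $\sigma^2$. We let $n\to\infty$ with $\tau$ fixed, and assume that, for some constant $\Lambda$:

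- **(A1)** $G$ and $\Sigma$ have eigenvalues at least $1/\Lambda$ and absolute row sums at most $\Lambda$.
- **(A2)** $\operatorname{tr}C=1$ and $\max_xC_{xx}\to0$, so that no single pixel carries a fixed share of the variance.
- **(A3)** $m/n\to\infty$.

With the hyperbolic functions applied entrywise, put
$$
\bar\Theta_0=e^{-\sigma^2}\sinh(\Sigma),\qquad B=e^{-\sigma^2}\,G\circ\cosh(\Sigma).
$$

**Theorem 4.** *Under (A1)–(A3), the equation*
$$
\dot{\bar\Theta}=B\,M(\bar\Theta)\,\bar\Theta-\bar\Theta\,M(\bar\Theta)\,B
\tag{8}
$$
*has a global solution starting from $\bar\Theta_0$. For every $t_*$, the solution of (3) exists up to time $mt_*$ with probability tending to one, and*
$$
\sup_{t\le t_*}\|\Theta(\vartheta(mt))-\bar\Theta_t\|\to0\quad\text{in probability.}
$$

*Proof.* See Appendix A.5.

For the complete Fourier mapping we have $G=I$ and $B=\frac12(1+e^{-2\sigma^2})I$. A spectral bias can still be set through $\Sigma$, by giving the weights of each frequency their own initial variance. Equation (8) is then (5) up to a constant factor, for every $\sigma$.

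None of the bounds in the Example depends on $n$. Moreover, for continuous $\chi$, polynomial approximation shows that $\operatorname{tr}(C\chi(\Theta))$ is uniformly continuous in the operator norm on bounded sets, uniformly in $n$. Hence, for every continuous monotone $\chi$, this quantity is monotone up to $o(1)$ along the drift of the nonlinear SIREN.

### 4.3. The role of the harmonics

Now let $G$ be a general translation-invariant kernel on a periodic grid, with unit diagonal, and use the standard i.i.d. initialization, so that $\Sigma=\sigma^2G$. Then
$$
\bar\Theta_0=\sum_{\ell\text{ odd}}c_\ell\,G^{\circ\ell},\qquad \sigma^2B=\sum_{\ell\text{ odd}}\ell\,c_\ell\,G^{\circ\ell},\qquad c_\ell=e^{-\sigma^2}\frac{\sigma^{2\ell}}{\ell!}.
$$
The term $G^{\circ\ell}$ collects the signed sums of $\ell$ mapping frequencies, which are the harmonics of [24, Theorem 1]. Both matrices are diagonal in the Fourier basis $(\phi_i)$. The ratio $s_i=\sigma^2\phi_i^\top B\phi_i/\lambda_i$ is therefore the *mean harmonic order* of the $i$-th atom.

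In this basis, (8) gives $\dot{\bar\Theta}_{ji}=\sigma^{-2}\alpha_{ij}\lambda_i\lambda_j(s_j-s_i)C_{ij}$ at $t=0$. So for $\chi\in C^1$,
$$
\frac d{dt}\Big|_{t=0}\operatorname{tr}\big(C\chi(\bar\Theta_t)\big)=\frac2{\sigma^2}\sum_{\lambda_i>\lambda_j}\frac{\chi(\lambda_i)-\chi(\lambda_j)}{\lambda_i-\lambda_j}\,\lambda_i\lambda_j\,\alpha_{ij}\,(s_j-s_i)\,C_{ij}^2 .
\tag{9}
$$
Whatever the data, energy starts to move towards the leading atoms if the weaker atoms are made of higher harmonics.

This is the case for Gaussian features in one dimension. Let $G_{xy}=q^{d(x,y)^2}$, with $0<q<1$ and $d$ the cyclic distance. As $n\to\infty$, the eigenvalue of $G^{\circ\ell}$ at frequency $\omega$ converges uniformly to $g_\ell(\omega)=\sum_{x\in\mathbb Z}q^{\ell x^2}\cos\omega x$. By Jacobi's triple product,
$$
\frac{\partial\log g_\ell}{\partial\cos\omega}=\sum_{k\ge1}\frac2{q^{-\ell(2k-1)}+q^{\ell(2k-1)}+2\cos\omega}.
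$$
This expression is positive, so the limiting eigenvalue $\sum c_\ell g_\ell$ increases with $\cos\omega$. It also decreases in $\ell$. Its covariance with $\ell$, under weights proportional to $c_\ell g_\ell$, is therefore negative, and this covariance is the derivative of the limiting mean order. The two are thus oppositely ordered, and for nondecreasing $\chi$ the right side of (9) is a sum of nonnegative terms up to $o(1)$.

## 5. Failure Modes of Sequential Training

### 5.1. No spectral bias

If $\Theta$ is a multiple of the identity, then $M=0$ for every distribution of signals. To leading order the training paths are straight and enclose no area on average. The spectral bias, which slows down each individual fit, is thus necessary for the drift.

### 5.2. Bias fixed by the mapping

Equation (8) preserves any bounds of the form $c_1B\preceq\bar\Theta\preceq c_2B$ (Lemma 2). When $B$ is a multiple of the identity, this leaves the atoms free to rotate. In the setting of Section 4.3, it implies that no squared kernel norm can change by more than the factor $\max_is_i/\min_is_i$.

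In the extreme case, the dictionary does not move at all. Take $H=\Gamma W$ with $WW^\top=I$. Then $\Theta=G$, and (4) gives $\dot\Theta=GMG-GMG=0$, although the weights keep rotating when $[G,C]\ne0$. Convergence to the principal components therefore requires some assumption on the mapping.

## 6. Related Work

The reshaping of the NTK by meta-learning was reported empirically in [24]. Recent studies examine the tangent kernels of INRs after noise pretraining [23] and after Reptile [18]. Zhang et al. [25] compare isospectral rotations of a learning operator at a fixed state, by means of a local free energy.

Our procedure is Reptile [13] with outer step one, which removes its meta-update. The closest guarantees that we know of rely on that update and concern linear networks. Saunshi et al. [15] show that Reptile with a small outer step amplifies the common direction of two opposite tasks. With outer step one, a conservation law prevents this amplification. Collins et al. [4] show that MAML and ANIL recover a shared subspace. Theorem 3 needs no meta-update, applies to deep nonlinear networks and arbitrary covariances, and recovers the individual principal components in order.

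The separation of time scales in Theorem 1 follows the analysis of SGD near a manifold of minimizers [1, 9, 11]. Li, Wang and Arora [11] also express their drift through a Lyapunov equation, and they note that it need not be a gradient. There the small parameter is the step size, while here every signal is fitted by exact gradient flow. Pashakhanloo and Koulakov [14] study a diffusive drift of representations under SGD. Lie brackets of gradients appear in Dherin's analysis of continual learning [5] and in the theory of conservation laws [12]. The invariant of Section 5.2 is a form of the balancedness law [6].

Finally, several ideas come from outside deep learning. Motion by geometric phase is classical [16], and a mean area caused by noncommuting matrices appears in [7]. Equation (5) is a weighted form of Brockett's double-bracket flow [2], and we use his Lyapunov function in Lemma 1. To our knowledge, it had not been observed that ordinary training on a stream of targets generates such a flow for the NTK.

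## 7. Conclusion

An INR can learn a dictionary from signals that it does not retain. The spectral bias bends each training path, the enclosed areas accumulate, and under the conditions above the atoms turn into the principal components of the data.

Our convergence and monotonicity results need nearly orthogonal pixel features, a zero initial head and at least $n^2$ parameters. For general mappings we have determined the initial direction of the drift and a bound on its extent, but not its limit. Finite step sizes, adaptive optimizers and training outside the lazy regime also remain open.

## Appendix A. Deferred Proofs

The letter $c$ denotes positive constants that may change from line to line.

### A.1. Proof of Theorem 1

Subtract a constant so that $f(\theta_0)=0$. Let $\mathcal K\subset\mathcal M$ be a compact neighborhood of $\vartheta([0,t_*])$. Near $\mathcal K$ we use the tubular coordinates $\theta=p+J(p)^\top u$, with $p\in\mathcal M$ and $u\in\mathbb R^n$. In these coordinates $f(\theta)=\Theta(p)u+O(\|u\|^2)$. Write $(p_k,\varepsilon y_k)$ for the coordinates of $\theta_k$, and stop the process when $p_k$ leaves $\mathcal K$. All constants are uniform until then.

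**One fit.** The residual $e=\varepsilon\xi_k-f(\theta)$ satisfies $\dot\theta=J(\theta)^\top e$ and $\dot e=-\Theta(\theta)e$. Thus $\|e(s)\|\le \exp(-cs)\|e(0)\|$, and for small $e(0)$ the path has length $O(\|e(0)\|)$ and stays in the chart. It follows that
$$
\|f(\theta_k)\|\le2\varepsilon\|\xi_k\|+\exp(-c\tau)\|f(\theta_{k-1})\|.
$$
By induction, $e$ and $u$ are $O(\varepsilon)$ throughout. In coordinates, the flow reads
$$
\dot p+J^\top\dot u+\sum_xu_x\nabla^2f_x\,\dot p=J^\top e+\sum_xe_x\nabla^2f_x\,J^\top u+O(\|u\|^2\|e\|),
$$
with all derivatives taken at $p$. Applying $\Pi$ and $\Theta^{-1}J$ gives
$$
\dot p=V_p(eu^\top)+O(\|u\|^2\|e\|),\qquad\dot u=e+O(\|u\|\|e\|).
$$
Put $\Theta=\Theta(p_{k-1})$, and let $y$ solve $\dot y=\xi_k-\Theta y$ with $y(0)=y_{k-1}$. Along the fit the NTK equals $\Theta+O(\varepsilon)$. Duhamel's formula then gives $e(s)=\varepsilon\dot y(s)+O(\varepsilon^2\exp(-cs))$, and so $u(s)=\varepsilon y(s)+O(\varepsilon^2)$. Therefore
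$$
y_k=y(\tau)+O(\varepsilon),\qquad p_k=p_{k-1}+\varepsilon^2V_{p_{k-1}}(I_k)+O(\varepsilon^3),\qquad I_k=\int_0^\tau\dot y\,y^\top ds .
$$

**The area.** Let $\Delta$ denote the increment between $s=0$ and $s=\tau$. We use $\Theta\dot y=-\ddot y$ with an integration by parts, and $\Theta y=\xi_k-\dot y$, to get
$$
\Theta I_k=-\Delta(\dot yy^\top)+\int_0^\tau\dot y\dot y^\top ds,\qquad I_k\Theta=\Delta y\,\xi_k^\top-\int_0^\tau\dot y\dot y^\top ds .
$$
Adding these and writing $\xi_k=\mu+\zeta_k$ gives
$$
\Theta I_k+I_k\Theta=\big(\Delta y\,\zeta_k^\top-\zeta_k\,\Delta y^\top\big)+\Delta\big(\Theta yy^\top+y\mu^\top-\mu y^\top\big).
$$
Since $\Delta y=\psi(\Theta)(\xi_k-\Theta y_{k-1})$, the first bracket has conditional mean $[\psi(\Theta),C]$ given the past.

Let $T(p,y)$ be the result of applying to $\Theta(p)yy^\top+y\mu^\top-\mu y^\top$ first the inverse of $A\mapsto\Theta(p)A+A\Theta(p)$ and then $V_p$. This function is smooth. If $X$ denotes the vector field in (3), then by (2)
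$$
p_k-p_{k-1}=\varepsilon^2\big(X(p_{k-1})+D_k+T(p_k,y_k)-T(p_{k-1},y_{k-1})\big)+O(\varepsilon^3),
$$
where the $D_k$ are bounded martingale differences.

**Summation.** Sum over at most $t_*/\varepsilon^2$ steps. The terms in $T$ telescope to $O(\varepsilon^2)$, and the remainders add up to $O(\varepsilon)$. By Doob's inequality, the maximum of the martingale is $O(\varepsilon)$ in $L^2$. Since $X$ is Lipschitz on $\mathcal K$, Gronwall's inequality gives $\max_k\|p_k-\vartheta(\varepsilon^2k)\|=O(\varepsilon)$ in $L^2$, up to and including the stopping time. The probability of stopping therefore tends to zero. Finally, $\theta_k-p_k=O(\varepsilon)$. ∎

### A.2. Proof of Theorem 2

Since $\psi$ is injective, $M=0$ if and only if $[\Theta,C]=0$. This proves the first claim.

For the second, it suffices to show that the $n+n^2$ vectors $\nabla f_y$ and $\nabla^2f_x\nabla f_y$ are linearly independent for almost every $\theta$, because then $\Theta\succ0$ and $V_\theta$ is injective. Their Gram determinant is analytic in $\theta$, so one example is enough.

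On $n$ distinct points, the functions $\sin(\langle\omega,\cdot\rangle+\varphi)$ span $\mathbb R^n$. A chain of single units with small generic weights keeps the pixels distinct. Hence we can choose the early weights so that the matrix $\Gamma$, whose rows are the values of $z^{(L-2)}$ at the pixels, has rank $n$. Set $a=0$ and $b^{(L-1)}=0$, and choose the last hidden weights $W$ so that $Z=\Gamma W=\frac\pi4[\,I_n\ \ 0\,]$.

Then $H=\sin Z$ has rank $n$, so the vectors $\nabla f_y$ are independent, and they lie in the $a$-coordinates. The $W$-component of $\sum A_{xy}\nabla^2f_x\nabla f_y$ is $\Gamma^\top(\cos Z\circ AH)$. No entry of $\cos Z$ vanishes, so this component is zero only if $A=0$. ∎

### A.3. Linear example

Here $\mathcal B_w$ is the identity, which gives (5). If $\dot U=MU$ and $U_0=I$, then $U$ is orthogonal and $\Theta_t=U\Theta_0U^\top$. The spectral projection $P$ for $[\lambda,\infty)$ thus satisfies $\dot P=[M,P]$. Expanding $\operatorname{tr}(C[M,P])$ in the atoms gives (6).

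Since $|\psi'|$ is decreasing, $\alpha_{ij}\ge c_0(\lambda_i-\lambda_j)$ whenever $\lambda_i\ge\lambda_j$. Hence
$$
\frac d{dt}\operatorname{tr}(C\Theta)=\sum_{i,j}\alpha_{ij}(\lambda_i-\lambda_j)C_{ij}^2\ge c_0\|[\Theta,C]\|_F^2 .
$$
The integral bound follows from $0\le\operatorname{tr}(C\Theta)\le\lambda_1\operatorname{tr}C$.

In rank one we have $C_{ij}^2=C_{ii}C_{jj}$. Keeping only the terms with $\lambda_i\ge\lambda+\Delta$ in (6) gives
$$
\dot{\mathcal E}_t(\lambda)\ge2c_0\Delta\,\mathcal E_t(\lambda+\Delta)\,(1-\mathcal E_t(\lambda)).
$$
Since $\mathcal E_t(\lambda+\Delta)\ge\mathcal E_0(\lambda+\Delta)$, this proves (7). ∎

### A.4. Proof of Theorem 3

#### A.4.1. Preliminary lemma

**Lemma 1.** *For every $n$, $C$ and $\kappa\in(0,1)$ there are $\eta,R>0$ with the following property. Let $H$ be smooth, let $\tau\in(0,\infty]$, and put $\ell=\lambda_1(w_0)>0$. Suppose that:*

1. *At $w_0$ we have $\lambda_i-\lambda_{i+1}\ge\kappa\ell$ for $1\le i\le n$, where $\lambda_{n+1}=0$.*
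2. *For some $b>0$ we have $\|\mathcal B_w/b-\mathrm{Id}\|\le\eta$ whenever $\|w-w_0\|\le R\sqrt{\ell/b}$.*

*Then the solution of (4) is global and converges. Its limiting NTK has distinct positive eigenvalues and commutes with $C$. Outside a Lebesgue null set of such $w_0$, the limit satisfies $C_{11}\ge\dots\ge C_{nn}$.*

*Proof.* Constants depend only on $n$, $C$ and $\kappa$. We may assume that $C$ is not a multiple of the identity. Divide the vector field by $b$, and follow the solution as long as
$$
\max_i|\lambda_i-\lambda_i(w_0)|\le\kappa\ell/4,\qquad\|w-w_0\|\le R\sqrt{\ell/b}.
\tag{10}
$$
The eigenvalues then lie in $[\kappa\ell/2,2\ell]$ and are $\kappa\ell/2$ apart. The function $|\psi'(\lambda)|=\int_0^\tau se^{-s\lambda}ds$ is decreasing, and $\lambda^2|\psi'(\lambda)|$ is nondecreasing. Hence every $\alpha_{ij}$ with $i<j$ is comparable to $\alpha:=|\psi'(\ell)|$, uniformly in $\tau$ and $\ell$.

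**Lyapunov function.** Put $\rho^2=\sum_{i<j}C_{ij}^2$, so that $\|M\|_F\le c\alpha\rho$. By (4) and hypothesis 2,
$$
\dot\Theta=[M,\Theta]+E,\qquad\|E\|_F\le2\eta\|\Theta\|\|M\|_F\le c\eta\ell\alpha\rho .
$$
First-order perturbation theory gives, for $i\neq j$,
$$
S_{ji}:=\phi_j^\top\dot\phi_i=\frac{\phi_j^\top\dot\Theta\phi_i}{\lambda_i-\lambda_j}=\alpha_{ij}C_{ij}+O(\eta\alpha\rho),\qquad|\dot\lambda_i|\le c\eta\ell\alpha\rho .
\tag{11}
$$
We also have $\|\dot w\|\le c\sqrt{\ell/b}\,\alpha\rho$, because $\|DH\|^2\le2b$. For small $\eta$, the function $\Phi=-\sum_ii\,C_{ii}$ satisfies
$$
\dot\Phi=2\sum_{i<j}(j-i)S_{ji}C_{ij}\ge c\alpha\rho^2 .
\tag{12}
$$

**Finite length.** Let $\nu<\nu'$ be consecutive distinct eigenvalues of $C$ with $C_{ii}\in[\nu,\nu']$. Testing $(C-\nu)(C-\nu')\succeq0$ against $\phi_i$ gives
$$
(C_{ii}-\nu)(\nu'-C_{ii})\le\sum_{j\ne i}C_{ij}^2\le\rho^2 .
$$
So each $C_{ii}$ is within $c\rho^2$ of the spectrum of $C$. It follows that $\operatorname{dist}(\Phi,\mathcal S)\le c\rho^2$, where $\mathcal S=\{-\sum_ii\nu_i:\nu_i\in\operatorname{spec}C\}$ is a finite set.

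If $\rho$ ever vanishes, the solution is constant. Otherwise $\Phi$ is strictly increasing, and (12) gives
$$
\int\alpha\rho\,dt\le c\int\frac{\dot\Phi}\rho\,dt\le c\int_{\min\mathcal S}^{\max\mathcal S}\frac{ds}{\sqrt{\operatorname{dist}(s,\mathcal S)}}=:L_0<\infty .
$$
The bound $L_0$ does not depend on $R$, nor on $\eta$ once $\eta$ is small. The eigenvalues therefore move by at most $c\eta\ell L_0$, and the path of $w$ has length at most $cL_0\sqrt{\ell/b}$. For $R$ large and $\eta$ small, neither inequality in (10) can become an equality. The solution is thus global and has finite length, and $\rho=0$ at its limit.

**Ordering.** Suppose that $C_{ii}<C_{jj}$ for some $i<j$ at the limit $w_*$. Near $w_*$, choose the atoms smoothly and put $x(w)=(C_{ij})_{i<j}$. Since $M$ is linear in $x$, the vector field has the form $A(w)x(w)$ for a smooth matrix $A$. Its Jacobian at $w_*$ is $A\,Dx$, which has the same nonzero eigenvalues as $Dx\,A$.

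The computation in (11) shows that the velocity $A(w_*)\tilde x$ rotates the atoms at rates $S_{ji}=\alpha_{ij}\tilde x_{ij}+O(\eta\alpha\|\tilde x\|)$. Since $C$ is diagonal in the atoms at $w_*$, this rotation changes $C_{ij}$ at rate $S_{ji}(C_{jj}-C_{ii})$. Hence
$$
Dx\,A=\operatorname{diag}\big(\alpha_{ij}(C_{jj}-C_{ii})\big)+O(\eta\alpha).
$$
One diagonal entry is at least $c\alpha$. For small $\eta$, Gershgorin's theorem gives an eigenvalue with positive real part.

By the center-stable manifold theorem [17, Theorem III.7], such an equilibrium has a neighborhood in which every orbit that never leaves lies on one $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria, and the flow maps are local diffeomorphisms. As in [10], the points that converge to these equilibria form a null set. ∎

#### A.4.2. Main proof

For $\ell\le L-2$, let $\Gamma_\ell$ be the matrix of values of $z^{(\ell)}$ at the pixels, with a column of ones appended for the bias. We claim that $\Gamma_\ell\Gamma_\ell^\top/F\to\gamma_\ell I$ in probability as $F\to\infty$, for some $\gamma_\ell>0$.

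For $\ell=0$ this is the law of large numbers. Indeed, $\frac12\mathbb E\cos\langle\omega,r-r'\rangle=\frac12\mathbf 1_{r=r'}$ on the grid when $\omega$ is uniform on the Nyquist band. Given $\Gamma_{\ell-1}$, the preactivations of the units in layer $\ell$ are i.i.d. centered Gaussian vectors, whose covariance tends to $\sigma^2\gamma_{\ell-1}I$. Since the sine is bounded, continuous and odd, the claim follows by induction.

Put $\Gamma=\Gamma_{L-2}$, so that initially $H=\sin(\delta\,\Gamma\bar W)$, where $\bar W$ has i.i.d. $\mathcal N(0,\sigma^2/F)$ entries. As $F\to\infty$, the matrix $Q=\Gamma\bar W\bar W^\top\Gamma^\top$ converges in law to a multiple of a Wishart matrix with $m\ge n$ degrees of freedom. Almost surely, such a matrix has distinct positive eigenvalues.

Choose $\kappa$ so that, for all large $F$, the matrix $Q$ satisfies hypothesis 1 with $2\kappa$ in place of $\kappa$, with probability at least $1-p/3$. Let $\eta$ and $R$ be given by Lemma 1, and set $b=\gamma_{L-2}F$. Increase $F$ so that $\|\Gamma\Gamma^\top/b-I\|\le\eta/2$ with probability at least $1-p/3$.

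Now fix $F$ and a draw in both events, and let $\delta\to0$. Then $\Theta/\delta^2\to Q$, which gives hypothesis 1. The ball in hypothesis 2 has radius $O(\delta)$, and it shrinks to the point where the last hidden weights vanish. At that point $\mathcal B_w$ is left multiplication by $\Gamma\Gamma^\top$, so hypothesis 2 follows by continuity.

For all small $\delta$, both hypotheses therefore hold with probability at least $1-p$. The law of $w_0$ is absolutely continuous, so the null set of Lemma 1 has probability zero. ∎

### A.5. Proof of Theorem 4

Constants depend only on $\Lambda$, $\tau$ and $t_*$.

#### A.5.1. Preliminary lemmas

Let $z\sim\mathcal N(0,\Sigma)$, $h=\sin z$ and $D=\operatorname{diag}(\cos z)$. The product formulas for sines and cosines give $\mathbb E\,hh^\top=\bar\Theta_0$ and $\mathbb E\,DGD=B$. Entrywise we have $|\bar\Theta_0|\le|\Sigma|$ and $|B|\le|G|$, so both matrices have bounded row sums. By the Schur product theorem, $\bar\Theta_0\succeq e^{-\sigma^2}\Sigma$ and $B\succeq e^{-\sigma^2}G$. By Gaussian concentration, $\langle v,h\rangle$ is centered and subgaussian with norm at most $c\|v\|$.

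**Lemma 2.** *On each set $\{\Theta\succeq c_1I\}$ with $c_1>0$, we have $\|M(\Theta)\|_*\le c$ and $\|M(\Theta)-M(\Theta')\|_*\le c\|\Theta-\Theta'\|$, where $c$ also depends on $c_1$. The solution of (8) is global and equals $U_t\bar\Theta_0U_t^\top$, where $\dot U=BM(\bar\Theta)U$ and $U_0=I$. Moreover, $U_tBU_t^\top=B$.*

*Proof.* The first claim follows from $\|C\|_*=1$, from the formula
$$
M(\Theta)=\int_0^\infty e^{-s\Theta}[\psi(\Theta),C]\,e^{-s\Theta}ds,
\tag{13}
$$
and from $\|e^{-s\Theta}-e^{-s\Theta'}\|\le se^{-c_1s}\|\Theta-\Theta'\|$. The formula for $\bar\Theta_t$ is checked by differentiation. Since $M$ is antisymmetric, $U^\top B^{-1}U$ is constant, which gives $UBU^\top=B$. Hence $U$ and $U^{-1}$ are uniformly bounded, and the spectrum of $\bar\Theta_t$ stays in a fixed compact subset of $(0,\infty)$. ∎

Let $\nu(A)$ be the largest Euclidean norm of a row of $A$, and put $N_t=M(\bar\Theta_t)U_t$.

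**Lemma 3.** *For each $t$ we have $\|N_t\|_*\le c$, and $\nu(N_t)\to0$ as $n\to\infty$.*

*Proof.* The first bound follows from Lemma 2. For the second, we work in the Banach algebra of sequences $(A_n)$ of $n\times n$ matrices, with norm $\sup_n\|A_n\|$.

The sequences with $\nu(A_n)\to0$ form a closed right ideal $\mathcal D$. It contains $C$, because $\nu(C)^2\le\max_xC_{xx}$. The set $\mathcal A=\{A:A\mathcal D\subset\mathcal D\}$ is a closed unital algebra. It contains $\mathcal D$ and every sequence with bounded absolute row sums, in particular $B$ and $\bar\Theta_0$.

If $\Theta\in\mathcal A$ is symmetric and uniformly positive definite, then $e^{-s\Theta}$ and $\psi(\Theta)$ lie in $\mathcal A$. By (13) we get $M(\Theta)\in\mathcal D$, so the right side of (8) is a symmetric element of $\mathcal A$. By Picard iteration and the uniform bounds of Lemma 2, $\bar\Theta_t\in\mathcal A$ for all $t$. Therefore $N_t\in\mathcal D$. ∎

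**Lemma 4.** *Let $N$ be deterministic with $\|N\|_*\le c$, and let $X$ have $m$ independent columns distributed as $m^{-1/2}(DGD-B)Nh$. Then $\mathbb E\|X\|^2\le c\,(\nu(N)+m^{-1/2})$.*

*Proof.* Put $A=DGD-B$ and $x=ANh$. Since $\|A\|\le2\Lambda$, we have $\mathbb E\|x\|^4\le c$. Hence $\mathbb E\|XX^\top-\mathbb E\,xx^\top\|_F^2\le c/m$, and it remains to bound $\mathbb E\langle v,x\rangle^2$ for a unit vector $v$.

The vector $Av$ is centered, and its Jacobian in $z$ is
$$
-\operatorname{diag}(h\circ GDv)-DG\operatorname{diag}(h\circ v).
$$
We have $\|N^\top\operatorname{diag}(y)\|_F\le\nu(N)\|y\|$ for every $y$, and $\nu(GDN)\le\Lambda\nu(N)$. The Gaussian Poincaré inequality therefore gives $\mathbb E\|N^\top Av\|^2\le c\,\nu(N)^2$.

Take a singular value decomposition $N=\sum\varsigma_ku_kv_k^\top$. Two applications of Cauchy–Schwarz give
$$
\langle v,x\rangle^2\le\sum_k\varsigma_k\langle Av,u_k\rangle^2\sum_k\varsigma_k\langle v_k,h\rangle^2\le\|Av\|\,\|N^\top Av\|\sum_k\varsigma_k\langle v_k,h\rangle^2 .
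$$
The last sum has $L^2$ norm at most $c\|N\|_*$. Thus $\mathbb E\langle v,x\rangle^2\le c\,\nu(N)$. ∎

#### A.5.2. Main proof

Let $Z=\Gamma W$ and $H=m^{-1/2}\sin Z$. After speeding up time by $m$, equation (4) becomes
$$
\dot Z=\sqrt m\,G(\cos Z\circ MH),\qquad\dot H=\mathcal B_Z[MH],\qquad\mathcal B_Z[Y]=\cos Z\circ G(\cos Z\circ Y).
$$
For subgaussian vectors with well-conditioned covariance, the sample covariance has expected operator norm error $O(\sqrt{n/m}+n/m)$ [22, Theorem 4.7.1]. Hence $\epsilon_0=\|H_0H_0^\top-\bar\Theta_0\|\to0$ in probability.

Put $d(t)=\|H_t-U_tH_0\|$. We work on the event that $\epsilon_0\le d_0$, and up to the first time that $d$ reaches $d_0$, where $d_0$ is a small constant. Until then,
$$
\|H_t\|\le c,\qquad\|\Theta_t-\bar\Theta_t\|\le c\,(d+\epsilon_0),\qquad\Theta_t\succeq cI,\qquad\|\dot Z\|_F\le c\sqrt m .
\tag{14}
$$
In particular, the solution cannot cease to exist before that time. With $Y_t=N_tH_0$, we have
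$$
\frac d{dt}(H_t-U_tH_0)=\mathcal B_{Z_t}[M(\Theta_t)H_t-Y_t]+(\mathcal B_{Z_t}-\mathcal B_{Z_0})[Y_t]+\big(\mathcal B_{Z_0}[Y_t]-BY_t\big).
$$

**First term.** The operator $\mathcal B_Z$ has norm at most $\Lambda$ with respect to $\|\cdot\|_F$. By Lemma 2 and (14), this term has Frobenius norm at most $c\,(d+\epsilon_0)$.

**Second term.** With $\Delta=\cos Z_t-\cos Z_0$, this term equals
$$
\Delta\circ G(\cos Z_t\circ Y_t)+\cos Z_0\circ G(\Delta\circ Y_t).
$$
Let $\|\cdot\|_4$ be the entrywise $\ell^4$ norm. By (A1) and symmetry, $G$ has norm at most $\Lambda$ on $\ell^2$ and on $\ell^4$. The Frobenius norm of the term is therefore at most $2\Lambda\|\Delta\|_4\|Y_t\|_4$. By (14), $\|\Delta\|_4^4\le4\|\Delta\|_F^2\le cm$, so this is at most $cm^{1/4}\|Y_t\|_4$. By subgaussianity,
$$
m\,\mathbb E\|Y_t\|_4^4\le c\,\nu(N_t)^2\|N_t\|_F^2\to0 .
$$

**Third term.** This is the matrix $X$ of Lemma 4 with $N=N_t$. By Lemma 3, its operator norm tends to zero in $L^2$.

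The bounds on the last two terms depend only on $t$ and $Z_0$, and their expectations are uniformly bounded. By dominated convergence, their integrals over $[0,t_*]$ tend to zero in $L^1$. Gronwall's inequality gives $\sup_td(t)\to0$ in probability. So, with probability tending to one, $d$ does not reach $d_0$ before $t_*$, and (14) completes the proof. ∎
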